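# Minimax Optimality of Adversarial Riesz Representation over Nonconvex Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment and policy effects are linear in a regression function, and machine learning models for that function are rarely convex. Over a convex space, one Riesz representer determines the minimax risk of a linear functional. We give the corresponding result for nonconvex spaces. The representer is replaced by a set of representers, and its norm by the Gaussian complexity of that set. We call the resulting quantity the Riesz width, and show that the min-max value of the doubly robust moment attains it. With independent Gaussian errors, it is the minimax rate, up to a root logarithmic factor, for every space closed under shrinking coefficients in a well conditioned dictionary. When errors may be slightly dependent, it is the minimax rate for every design and every quasi-convex space, including the approximation spaces of neural networks and forests. We also obtain an efficiency bound for sparse regression with the exact constant, and prove that under slight dependence the $n^{-1/4}$ rate condition of debiased machine learning is necessary for each quasi-convex space.

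## 1 Introduction and related work

An average treatment effect, or the effect of a policy that shifts covariates, has the form $\theta(g_0)$, where $\theta$ is linear and $g_0$ is a regression in a space $\mathcal G$. A Riesz representer writes $\theta$ as an inner product, and debiased estimators use it to reweight residuals. Chernozhukov, Newey, Singh and Syrgkanis (2021), hereafter CNSS, estimate the representer by a zero sum game over general function spaces. They obtain $\sqrt n$ inference when the critical radii of those spaces are small enough.

Such conditions are sufficient. They leave open whether a different kind of estimator would do better on the space at hand. For convex $\mathcal G$ the answer is known: a two point modulus of continuity gives the minimax rate, and a single weight function attains it (Donoho and Liu, 1991; Donoho, 1994). This fact underlies minimax balancing weights (Armstrong and Kolesár, 2018; Hirshberg and Wager, 2021). Networks, forests and sparse models are not convex. Without convexity, the modulus can be too small, and linear estimators too inaccurate, by polynomial factors (Cai and Low, 2004).

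We therefore ask three questions. What replaces the Riesz representer over a nonconvex space? What is the efficient variance there? And for a given space, are the rate conditions of debiased machine learning necessary?

**Contributions.** First, we define the Riesz width and give an adversarial estimator that attains it on an arbitrary space. The functional need not be mean square continuous, so overlap is not required.

Second, we prove matching lower bounds for every linear functional. Theorem 1 treats independent Gaussian errors and every solid space, a family that includes arbitrary structured sparsity. Theorem 2 treats every design and every symmetric star-shaped space. It allows errors whose log density has a Hessian close to the Gaussian one, and we show that it fails without this allowance.

Third, we extract an approximate Riesz representer from any estimator over an ensemble, with no loss in variance (Theorem 3). In sparse regression this identifies the efficiency bound. The bound can differ both from the squared norm of the classical representer and from the supremum over linear submodels.

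Fourth, we let the representer be unknown. Under slight dependence, the minimax rate is $n^{-1/2}$ plus the minimax mean square error for regression, for each quasi-convex space (Theorem 4).

**Key connections.** Cai and Low (2004) and Juditsky and Nemirovski (2020a) study unions of $d$ convex sets. Their general upper and lower bounds can differ by $\sqrt{\log d}$, which is polynomial in the model size when $d$ counts supports or trees. Sharp rates are available for particular models, notably unstructured sparsity (Collier, Comminges and Tsybakov, 2017; Xie and Huang, 2026). Van de Geer (2019) showed that the debiased lasso can beat the classical variance and obtained matching bounds in certain cases. Theorem 3 gives a lower bound for every design and dictionary.

Structure-agnostic lower bounds take the worst case over all problems with given error budgets (Balakrishnan, Kennedy and Wasserman, 2023; Gu, Yin, Cai and Fan, 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Our bounds hold for each space separately. Under exact independence, higher order corrections can beat the $n^{-1/4}$ condition on some spaces (Robins et al., 2008; Chernozhukov and Shi, 2026). In the model of Theorem 4, no such gain survives slight dependence.

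Several ideas are borrowed. The estimator is related to polyhedral estimates (Juditsky and Nemirovski, 2020b) and minimax value intervals (Jiang and Huang, 2020). Splitting a Gaussian into log-concave pieces with prescribed means comes from work on Talagrand's convexity problem (Hua, Song and Tudose, 2026). Our overlap bound is in the spirit of second moment arguments for combinatorial testing and the spread lemma (Addario-Berry et al., 2010; Mossel et al., 2022). Theorem 3 uses moment matching (Lepski, Nemirovski and Spokoiny, 1999). The upper bound in Theorem 4 is a standard local entropy argument; see Prasadan and Neykov (2024).

Section 2 defines the estimator, Section 3 gives the minimax rates, and Section 4 treats inference. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Adversarial estimation with sets of representers

**Class of functionals.** We condition on covariates $X_1,\dots,X_n$ and observe
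$$Y_i=g_0(X_i)+\varepsilon_i,\qquad g_0\in\mathcal G .$$
The target is $\theta(g_0)$, where $\theta$ is any linear functional that is known given the covariates. The leading case is $\theta(g)=\mathbb E_n\{m(X;g)\}$, such as the sample average treatment effect. The functional may evaluate $g$ away from the sample.

Write $\langle a,f\rangle_n=\mathbb E_n(af)$ and $\|f\|_n^2=\langle f,f\rangle_n$. In these expressions a function stands for its vector of sample values. The Euclidean norm is $|\cdot|$, $\xi$ is a standard Gaussian vector, and $c,C$ are universal positive constants. As in CNSS, $\partial\mathcal G=\{g-g':g,g'\in\mathcal G\}$.

**Class of errors.** For $0\le\kappa\le1/2$, let $\mathcal E_\kappa$ contain the mean zero laws on $\mathbb R^n$ with a density $e^{-\Psi}$ such that
$$I\preceq\nabla^2\Psi\preceq(1-\kappa^2)^{-1}I\quad\text{everywhere.}$$
Thus $\mathcal E_0=\{N(0,I)\}$. For $\kappa>0$ the errors may be dependent, but their covariance lies between $(1-\kappa^2)I$ and $I$. The minimax risk is
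$$R_\kappa(\mathcal G)=\inf_T\ \sup_{g_0\in\mathcal G,\ \varepsilon\in\mathcal E_\kappa}\big[\mathbb E\{T(Y)-\theta(g_0)\}^2\big]^{1/2}.$$

**Estimator definition.** We allow different directions $f$ to use different representers, and charge for the size of the whole collection. For a nonempty, bounded, symmetric set $\mathcal A\subset\mathbb R^n$, let
$$\|f\|_{\mathcal A}=\sup_{a\in\mathcal A}\langle a,f\rangle_n,\qquad w(\mathcal A)=\mathbb E\|\xi\|_{\mathcal A},\qquad b(\mathcal A;\mathcal F)=\sup_{f\in\mathcal F}\inf_{a\in\mathcal A}|\theta(f)-\langle a,f\rangle_n| .$$

**Definition 1 (Riesz width).** $W(\mathcal F)=\inf_{\mathcal A}\{w(\mathcal A)+b(\mathcal A;\mathcal F)\}$.

An exact representer $a_0$ gives $W\le\|a_0\|_n/\sqrt n$. For convex symmetric $\mathcal F$, the minimax theorem shows that a single pair $\{\pm a\}$ suffices, which recovers the classical theory.

**Estimator 1 (Min-max doubly robust moment).** Given $\mathcal A$, set
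$$\hat\theta=\inf_{g\in\mathcal G}\ \sup_{a\in\mathcal A}\ \{\theta(g)+\langle a,Y-g\rangle_n\}.$$

In CNSS the adversary chooses a test function. Here it chooses the representer, and the value of the game is the estimate.

**Proposition 1 (Upper bound).** For every space $\mathcal G$,
$$|\hat\theta-\theta(g_0)|\le\|\varepsilon\|_{\mathcal A}+b(\mathcal A;\partial\mathcal G).$$
Consequently $R_\kappa(\mathcal G)\le2W(\partial\mathcal G)$ for all $\kappa\in[0,1/2]$.

## 3 Minimax rate via Riesz width

**Main result for independent errors.** Call $B\subset\mathbb R^p$ *solid* if $\beta\in B$ and $|\beta_j'|\le|\beta_j|$ for all $j$ imply $\beta'\in B$.

**Assumption 1 (Solid space).** $\mathcal G=\{n^{-1/2}\sum_{j\le p}\beta_j\phi_j:\beta\in B\}$, where $B$ is nonempty and solid. The Gram matrix $\Sigma=(\langle\phi_j,\phi_k\rangle_n)$ satisfies $\gamma^{-1}I\preceq\Sigma\preceq I$.

**Theorem 1 (Minimax rate over solid spaces).** Under Assumption 1, for every linear functional,
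$$\frac{c\,W(\partial\mathcal G)}{\sqrt{\gamma\log(3p)}}\ \le\ R_0(\mathcal G)\ \le\ 2W(\partial\mathcal G).$$

The theorem covers exact and approximate sparsity, and Besov bodies with any exponents. It also covers the vectors supported inside some member of an arbitrary family of index sets, such as overlapping groups, submatrices, paths or subtrees of a wavelet basis. The gap is a root logarithm of the dictionary size, however many supports there are. The proof shows that the representers can be taken to be coordinatewise shrunken versions of the classical one.

**Main result for general spaces.** Call $\mathcal G$ *symmetric star-shaped* if $t\mathcal G\subset\mathcal G$ for $|t|\le1$. Call it *quasi-convex* with constant $q\ge1$ if in addition $\partial\mathcal G\subset q\mathcal G$.

**Theorem 2 (Minimax rate over general spaces).** Let $\mathcal G$ be symmetric star-shaped and $0<\kappa\le1/2$. For every design and every linear functional,
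$$\frac{\kappa}{40}\,W(\mathcal G)\ \le\ R_\kappa(\mathcal G)\ \le\ 2W(\partial\mathcal G).$$
If $\mathcal G$ is quasi-convex, the right side is at most $2qW(\mathcal G)$.

There is no entropy, boundedness or eigenvalue condition. One may take $\kappa=1/\log n$, so that the errors are asymptotically white, and lose only a logarithm.

**Special cases: Neural network, random forest.** Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be closed under scalar multiplication, with $\partial\mathcal G_s\subset\mathcal G_{2s}$. Examples are ReLU networks of fixed depth and width $s$, sums of $s$ trees, and $s$-sparse combinations from any dictionary. The associated approximation space is
$$\mathcal G^\alpha=\Big\{g:\|g\|_\infty\le1,\ \inf_{h\in\mathcal G_s}\|g-h\|_\infty\le s^{-\alpha}\text{ for all }s\ge1\Big\}.$$

**Corollary 1 (Machine learning spaces).** For $0<\kappa\le1/2$ and $\alpha>0$,
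$$\tfrac{\kappa}{40}W(\mathcal G_s)\le R_\kappa(\mathcal G_s)\le2W(\mathcal G_{2s}),\qquad \tfrac{\kappa}{40}W(\mathcal G^\alpha)\le R_\kappa(\mathcal G^\alpha)\le4\cdot3^\alpha\, W(\mathcal G^\alpha).$$

Theorem 1 restricts the space and Theorem 2 enlarges the error class. One cannot dispense with both.

**Proposition 2 (A gap under exact independence).** For $n$ divisible by 3, there are a symmetric star-shaped $\mathcal G$ and a linear $\theta$ with $W(\mathcal G)\ge0.4$ and $R_0(\mathcal G)\le Cn^{-1/6}$.

## 4 Semiparametric inference

A Wald interval uses a single representer. We now return to independent Gaussian errors and show that any estimator over an ensemble supplies one.

**Efficiency via approximate representers.** Let $\mathcal D$ be any symmetric set of base learners with $\|\phi\|_n\le1$. Let $\mathcal D_s$ be the set of linear combinations of $s$ of them. Define
$$V(\lambda)=\min\Big\{\|a\|_n^2:\ \sup_{\phi\in\mathcal D}|\theta(\phi)-\langle a,\phi\rangle_n|\le\lambda\Big\},$$
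and let $a_\lambda$ be the minimizer. The constraint is the adversarial criterion that CNSS use for sparse spaces. The program is that of Javanmard and Montanari (2014).

**Estimator 2 (Debiased estimator).** Given a regression estimate $\hat g$, set $\check\theta=\theta(\hat g)+\langle a_\lambda,Y-\hat g\rangle_n$.

**Theorem 3 (Every estimator yields a representer).** Let $s\ge2$ and $R=R_0(\mathcal D_s)<\infty$. Then
$$V\Big(C\sqrt n\,R\,\frac{\log s}{s}\Big)\le nR^2 .$$

The constant on the right is one, so Estimator 2 can match the variance of any competitor.

**Corollary 2 (Normality at any attainable variance).** Let $\mathcal G$ be closed under scalar multiplication, and let $\hat g\in\mathcal G$ satisfy $\mathbb E\|\hat g-g_0\|_n^2\le\delta_n^2$ for all $g_0\in\mathcal G$. Suppose some estimator has root mean square error at most $R$ over sums of $2s$ elements of $\mathcal G$. Take $\mathcal D=\{f\in\partial\mathcal G:\|f\|_n\le1\}$ and $\lambda=C\sqrt nR\log(s)/s$. Then for all $g_0\in\mathcal G$,
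$$\check\theta-\theta(g_0)=Z+\Delta,\qquad Z\sim N(0,\tau^2),\quad\tau\le R,\quad(\mathbb E\Delta^2)^{1/2}\le CR\,\frac{\sqrt n\,\delta_n\log s}{s}.$$

Here the competitor must work on a polynomially larger space. Under a sparse eigenvalue condition, the comparison can be made on the same space.

**Corollary 3 (Efficiency bound for sparse regression).** Let $\mathcal D=\{\pm\phi_1,\dots,\pm\phi_p\}$, where $p$ may exceed $n$. Suppose $\|\sum_j\beta_j\phi_j\|_n^2\ge|\beta|^2/\gamma$ for all $2s$-sparse $\beta$, with $\gamma$ fixed. Suppose $p\ge s\to\infty$, and that $V\{1/(s\log p)\}$ and $V\{(\log s)^2/s\}$ have a common limit $V_*\in(0,\infty)$. Then
$$nR_0(\mathcal D_s)^2\to V_* .$$
With $\hat g$ the least squares fit over $\mathcal D_s$ and $\lambda=1/(s\log p)$, Estimator 2 attains this limit, and $\sqrt n\{\check\theta-\theta(g_0)\}\to_dN(0,V_*)$ uniformly.

For an example, take an orthonormal dictionary with $p=n$, $\theta(\phi_1)=1$ and $\theta(\phi_j)=p^{-1/2}$ for $j\ge2$. Let $s=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$. The classical representer has squared norm tending to 2, while every linear submodel has bound at most $1+o(1)$. Since
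$$V(\lambda)=(1-\lambda)_+^2+(p-1)(p^{-1/2}-\lambda)_+^2,$$
the efficiency bound is 1 for $\alpha<1/2$ and 2 for $\alpha>1/2$.

**Necessity of the rate condition.** Now let the representer be unknown. We observe
$$U_i=a_0(X_i)+u_i,\qquad Y_i=g_0(X_i)+\varepsilon_i,\qquad a_0,g_0\in\mathcal G,$$
where $(u,\varepsilon)$ has a law in the class $\mathcal E_\kappa$ on $\mathbb R^{2n}$. The moment $m(Z;g)=Ug(X)$ has Riesz representer $a_0$ and target $\langle a_0,g_0\rangle_n$. This is the nontrivial term in the expected conditional covariance. Let $R^\times_\kappa(\mathcal G)$ be its minimax root mean square error. Let
$$\rho_n^2=\inf_{\hat g}\sup_{g_0\in\mathcal G}\mathbb E\|\hat g-g_0\|_n^2$$
be the minimax regression risk under independent Gaussian errors.

**Theorem 4 (Minimax rate with an unknown representer).** Let $\mathcal G$ be quasi-convex with constant $q$ and $\sup_{g\in\mathcal G}\|g\|_n=1$. For $0<\kappa\le1/2$,
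$$\frac{c}{(q+1/\kappa)^2}\big(n^{-1/2}+\rho_n^2\big)\ \le\ R_\kappa^\times(\mathcal G)\ \le\ C\big(n^{-1/2}+\rho_n^2\big).$$
A doubly robust estimator without sample splitting attains the upper bound.

For fixed $q$ and $\kappa$, the rate $n^{-1/2}$ is therefore attainable if and only if $\rho_n=O(n^{-1/4})$. This is the threshold in the complexity-rate condition of CNSS when the two nuisances are equally complex. It applies to Hölder balls and to the spaces $\mathcal G^\alpha$ alike.

## 5 Discussion

The Riesz width plays the role for nonconvex spaces that the modulus of continuity plays for convex ones. Our lower bounds construct representers from an arbitrary estimator, so in these settings adversarial Riesz representation involves no loss of generality.

The results have three limits. They condition on the covariates, so except in Theorem 4 they make no use of a model for the representer. Estimator 1 need not be computationally tractable. Finally, under exact independence we do not determine the rate for all spaces. For networks and forests with arbitrary designs, Corollary 2 leaves a polynomial gap in model size, and Proposition 2 shows that a fully general answer must involve more than the Riesz width.

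## References

- Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38.
- Armstrong, T. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Cai, T. and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
- Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2021). Adversarial estimation of Riesz representers. arXiv:2101.00009.
- Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
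- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. Preprint.
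- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
- Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
- Juditsky, A. and Nemirovski, A. (2020a). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* 9.
- Juditsky, A. and Nemirovski, A. (2020b). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* 14.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.
- Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.
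- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13.
- Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

## Appendix A. Proof of main results

We use two published facts about a random vector $\eta$ with density $e^{-\Psi}$.

- If $\nabla^2\Psi\succeq\alpha I$, then $\operatorname{Cov}(\eta)\preceq\alpha^{-1}I$ (Brascamp and Lieb, 1976).
- If $\nabla^2\Psi\succeq I$ and $\mathbb E\eta=0$, then $\mathbb E\Phi(\eta)\le\mathbb E\Phi(\xi)$ for every convex $\Phi$ (Hargé, 2004).

We also use Sion's minimax theorem and the Gaussian Poincaré, Sudakov–Fernique and Fano inequalities.

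### A.1 Splitting a Gaussian

Let $\zeta\sim N(0,\kappa^2I_N)$ with $\kappa>0$, and let $S\subset\mathbb R^N\times[0,\infty)$ be nonempty. A *splitting* consists of pairs $(f_1,\ell_1),\dots,(f_m,\ell_m)\in S$ and a random label $L\in\{0,\dots,m\}$ such that, for each $i\ge1$,

- $\pi_i(z)=\mathbb P(L=i\mid\zeta=z)$ is positive, smooth and log-concave, and
- $\mathbb E(\zeta\mid L=i)=f_i$.

Put $f_0=0$ and $\ell_0=0$. The *value* of the splitting is $\mathbb E\ell_L$.

**Lemma 1 (Duality).** Suppose every splitting has value at most $v>0$. Then there is a seminorm $\|\cdot\|$ on $\mathbb R^N$ with $\mathbb E\|\zeta\|\le2$, such that $\ell\le8v$ whenever $(f,\ell)\in S$ and $\|f\|\le1$.

*Proof.* The argument has three steps.

1. *Finitely many pairs.* Fix $m$ pairs and $\tau>0$. For $\lambda_1,\dots,\lambda_m\in\mathbb R^N$, put $h_0=0$, $h_i(z)=\ell_i+\lambda_i^\top(z-f_i)$ and
$$\Phi(z)=\tau\log\sum_{i=0}^me^{h_i(z)/\tau}.$$
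Then $\Phi$ is convex, $\Phi\ge0$ and $\Phi(f_i)\ge\ell_i$. Moreover
$$\mathbb E\Phi(\zeta)\ge|\lambda_i|\min_{|e|=1}\mathbb E\{e^\top(\zeta-f_i)\}_+,$$
and the minimum is positive. So $\mathbb E\Phi(\zeta)$ has a minimizer in $(\lambda_i)$, which we now fix.

   The weights $\pi_i=e^{(h_i-\Phi)/\tau}$ sum to one and are positive, smooth and log-concave. The first order condition is $\mathbb E\{\pi_i(\zeta)(\zeta-f_i)\}=0$, so they define a splitting. Since $\Phi=\sum_i\pi_ih_i-\tau\sum_i\pi_i\log\pi_i$, the same condition gives
$$\mathbb E\Phi(\zeta)\le\mathbb E\ell_L+\tau\log(m+1)\le v+\tau\log(m+1).$$

2. *All pairs.* Let $\Phi_m$ be built from the first $m$ terms of a dense sequence in $S$, with $\tau=1/m$. By convexity, $\Phi_m\ge\Phi_m(x)$ on a half-space whose boundary contains $x$. Hence $\Phi_m(x)\,\mathbb P(\zeta_1\ge|x|)\le v+1$. The $\Phi_m$ are thus locally uniformly bounded convex functions, and a subsequence converges locally uniformly to a convex $\Phi\ge0$. Fatou's lemma gives $\mathbb E\Phi(\zeta)\le v$, and continuity gives $\Phi(f)\ge\ell$ on $S$.

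3. *The seminorm.* The set $K=\{z:\Phi(z)\le8v,\ \Phi(-z)\le8v\}$ is closed, convex and symmetric, and $\mathbb P(\zeta\in K)\ge3/4$. It contains the ball of radius $\kappa$. Otherwise it would lie in a slab $|e^\top z|\le\kappa$ with $|e|=1$, which has probability below $0.7$. Its gauge $\|\cdot\|$ is therefore $1/\kappa$-Lipschitz. So $\|\zeta\|$ has variance at most 1 and median at most 1, and hence mean at most 2. Finally, $\|f\|\le1$ implies $\ell\le\Phi(f)\le8v$. ∎

**Lemma 2 (Splittings give admissible errors).** Let $\kappa\le1/2$ and $y=\zeta+\zeta'$, with $\zeta'\sim N(0,(1-\kappa^2)I)$ independent of $(\zeta,L)$. Then $y\sim N(0,I)$. Given $L=i\ge1$, the law of $y-f_i$ is in $\mathcal E_\kappa$.

*Proof.* The conditional mean of $y-f_i$ is zero. Put $\sigma^2=1-\kappa^2$, and let $e^{-\Psi}$ be the density of $y$ given $L=i$. Differentiating the convolution gives
$$\nabla^2\Psi(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(\zeta\mid y,L=i).$$
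Since $\pi_i$ is log-concave, the negative log density of $\zeta$ given $(y,L=i)$ has Hessian at least $(\kappa^{-2}+\sigma^{-2})I$. So the covariance is at most $\kappa^2\sigma^2I$, and $I\preceq\nabla^2\Psi\preceq\sigma^{-2}I$. ∎

**Lemma 3 (Nonnegative splittings have small overlap).** Let $\kappa^2=1/\{4\log(3N)\}$, and suppose every $f_i$ has nonnegative entries. Let $F=f_L$, and let $F'$ be an independent copy. Then $\mathbb Ee^{F^\top F'}\le2$.

*Proof.* Put $M_r=\mathbb E(F^\top F')^r$. It suffices to show that $M_r\le2^{-r}r!$. First, $M_1=|\mathbb E(\zeta1_{L\ge1})|^2\le\kappa^2\le1/2$.

For $r\ge1$ and $J\in\{1,\dots,N\}^r$, let $F_J\ge0$ be the product of the corresponding entries of $F$. Put $x_J=(\mathbb EF_J)^2$ and $y_J=\mathbb EF_J^2$. Indices with $x_J=0$ have $F_J=0$ almost surely and can be dropped. With $H_J=F_J/\mathbb EF_J$,
$$M_r=\sum_Jx_J,\qquad M_{r+1}=\sum_Jx_J\,|\mathbb E(H_JF)|^2 .$$
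Each $H_J$ is a probability density, is a function of $L$, and vanishes when $L=0$. Hence $\mathbb E(H_JF)=\mathbb E(H_J\zeta)$. The variational formula for entropy gives, for every vector $e$,
$$e^\top\mathbb E(H_J\zeta)\le\mathbb E(H_J\log H_J)+\kappa^2|e|^2/2 .$$
Optimizing over $e$ and then applying Jensen's inequality,
$$|\mathbb E(H_JF)|^2\le2\kappa^2\,\mathbb E(H_J\log H_J)\le2\kappa^2\log(y_J/x_J).$$

Because $\log z\le z$, we have $x\log(y/x)\le rx\log(2N)+(2N)^{-r}y$. Also
$$\sum_Jy_J=\mathbb E|F|^{2r}\le\mathbb E|\zeta|^{2r}\le(2N\kappa^2)^rr!.$$
By induction,
$$M_{r+1}\le2\kappa^2\{rM_r\log(2N)+\kappa^{2r}r!\}\le2\kappa^2\log(3N)\,2^{-r}(r+1)!=2^{-(r+1)}(r+1)!.\qquad∎$$

### A.2 Minimax rate

*Proof of Proposition 1.* Write $b=b(\mathcal A;\partial\mathcal G)$. We have $\hat\theta=\inf_g\{\theta(g)+\|Y-g\|_{\mathcal A}\}$. Taking $g=g_0$ gives $\hat\theta\le\theta(g_0)+\|\varepsilon\|_{\mathcal A}$. For every $g\in\mathcal G$,
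$$\theta(g_0)-\theta(g)\le\|g_0-g\|_{\mathcal A}+b\le\|Y-g\|_{\mathcal A}+\|\varepsilon\|_{\mathcal A}+b,$$
which gives the other side.

The Euclidean Lipschitz constant of $\|\cdot\|_{\mathcal A}$ is at most $\sqrt{\pi/2}\,w(\mathcal A)$. By the Hargé and Poincaré inequalities,
$$\mathbb E\|\varepsilon\|_{\mathcal A}^2\le\mathbb E\|\xi\|_{\mathcal A}^2\le(1+\pi/2)\,w(\mathcal A)^2.$$
Now optimize over $\mathcal A$. ∎

*Proof of Theorem 1.* The upper bound is Proposition 1. For the lower bound, fix a finite $R>R_0(\mathcal G)$. Let $g_\beta$ be the function with coefficients $\beta$. After changing the signs of some $\phi_j$, we have $\theta(g_\beta)=t^\top\beta$ with $t\ge0$. Let $B_+=B\cap[0,\infty)^p$ and $\kappa^2=1/\{4\log(3p)\}$.

1. *Bounding the value of splittings.* The least squares coefficient is sufficient and has law $N(\beta,\Sigma^{-1})$. Since $\Sigma^{-1}\succeq I$, it can be simulated from $y\sim N(\beta,I_p)$. So some $T(y)$ has root mean square error at most $R$ on $B$.

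   Take a splitting for $S=\{(\beta,t^\top\beta):\beta\in B_+\}$, and let $y=F+\xi$ with $\xi$ independent of $F=f_L$. The likelihood ratio of $y$ against $N(0,I)$ has second moment $\mathbb Ee^{F^\top F'}\le2$, by Lemma 3. Since $0\in B$, Cauchy–Schwarz gives $|\mathbb ET(y)|\le\sqrt2R$. Also $|\mathbb ET(y)-\mathbb E\,t^\top F|\le R$. So the value is at most $3R$.

2. *Representers for nonnegative vectors.* Take the seminorm of Lemma 1 with $v=3R$. Applying its conclusion to $\beta/\max(1,\|\beta\|)$ gives $t^\top\beta\le24R+24R\|\beta\|$ on $B_+$. Write $24R\|\beta\|=\max_{z\in K}z^\top\beta$, with $K$ compact, convex and symmetric. Then $\mathbb E\max_{z\in K}z^\top\xi\le48R/\kappa$.

   For $\beta\in B$, the box $\prod_j[0,|\beta_j|]$ lies in $B_+$. Apply the minimax theorem to $(t-z)^\top x$, with $z\in K$ and $x$ in this box. It gives $z\in K$ such that
$$\sum_j(t_j-z_j)_+|\beta_j|\le24R.\tag{1}$$

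3. *Representers for differences.* For $z,z'\in K$, define $d(z,z')$ by $d_j=\min\{t_j,\max(0,z_j,z'_j)\}$. Then
$$0\le t_j-d_j\le\min\{(t_j-z_j)_+,(t_j-z_j')_+\}.$$
If $z$ and $z'$ satisfy (1) for $\beta$ and $\beta'$, it follows that $|(t-d)^\top(\beta-\beta')|\le48R$.

   The map $d$ is 1-Lipschitz on $\mathbb R^{2p}$ and $d(0,0)=0$. By Sudakov–Fernique,
$$\mathbb E\sup_{z,z'}|d^\top\xi|\le2\,\mathbb E\sup_{z,z'}d^\top\xi\le4\,\mathbb E\max_{z\in K}z^\top\xi\le192R/\kappa .$$

4. *Returning to functions.* Let $\mathcal A$ consist of the vectors $\pm a_d$, where $a_d=\sqrt n\sum_j(\Sigma^{-1}d)_j\phi_j$. Then $\langle a_d,g_\beta\rangle_n=d^\top\beta$, so $b(\mathcal A;\partial\mathcal G)\le48R$. Also $\langle a_d,\xi\rangle_n=d^\top\eta$, with $\eta\sim N(0,\Sigma^{-1})$ and $\Sigma^{-1}\preceq\gamma I$. So $w(\mathcal A)\le192\sqrt\gamma R/\kappa$. Altogether $W(\partial\mathcal G)\le432\sqrt{\gamma\log(3p)}\,R$. ∎

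*Proof of Theorem 2.* The upper bounds follow from Proposition 1 and $W(q\mathcal G)\le qW(\mathcal G)$. For the lower bound, let $T$ have root mean square error at most $R>0$ over $\mathcal G$ and $\mathcal E_\kappa$. Take $S=\{(g,|\theta(g)|):g\in\mathcal G\}$, where the first entry records sample values.

Consider a splitting that comes from functions $g_1,\dots,g_m$, and let $y$ be as in Lemma 2. Unconditionally, $y$ is an admissible sample with regression zero. Given $L=i\ge1$, it is an admissible sample with regression $g_i$. Hence
$$\mathbb E\ell_L\le\mathbb E|T(y)|+\mathbb E\{|T(y)-\theta(g_L)|1_{L\ge1}\}\le2R.\tag{2}$$

Take the seminorm of Lemma 1 with $v=2R$. Applying its conclusion to $g/\max(1,\|g\|)$ gives $|\theta(g)|\le16R+16R\|g\|$ on $\mathcal G$. Choose a compact, convex, symmetric $\mathcal A$ with $\|\cdot\|_{\mathcal A}=16R\|\cdot\|$. The values $\langle a,g\rangle_n$ fill the interval $[-\|g\|_{\mathcal A},\|g\|_{\mathcal A}]$, so $b(\mathcal A;\mathcal G)\le16R$. Also $w(\mathcal A)\le32R/\kappa$. Thus $W(\mathcal G)\le40R/\kappa$. ∎

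### A.3 Semiparametric inference

*Proof of Theorem 3.* By compactness of balls in $\mathbb R^n$, it suffices to treat each $R>R_0(\mathcal D_s)$. Let $T$ have root mean square error at most $R$. Its bias $B(g)=\mathbb ET(g+\xi)-\theta(g)$ satisfies $|B|\le R$ on $\mathcal D_s$.

1. *Expanding the bias.* For $g\in\mathcal D_s$, put $a_g=n\,\mathbb E\{\xi\,T(g+\xi)\}$. Bessel's inequality gives $\|a_g\|_n^2\le n\operatorname{Var}\{T(g+\xi)\}\le nR^2$. For $\phi\in\mathcal D$, the vector $\phi/\sqrt n$ has Euclidean norm at most one. Expanding the Gaussian likelihood ratio in Hermite polynomials and using Cauchy–Schwarz,
$$B(g+x\phi/\sqrt n)=B(g)+\frac{x}{\sqrt n}\{\langle a_g,\phi\rangle_n-\theta(\phi)\}+\sum_{j\ge2}c_jx^j,\qquad|c_j|\le\frac R{\sqrt{j!}}.$$

2. *Isolating the linear term.* Let $J=\lceil2\log_2(4s)\rceil$, so that $\sum_{j>J}(j!)^{-1/2}\le1/s$. Bernstein's inequality states that $|P'(0)|\le J\max_{[-1,1]}|P|$ for polynomials of degree at most $J$. By Hahn–Banach, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $J$, with $\int P\,d\mu=P'(0)$ for all such $P$. It has total mass zero, so $\mu=J(\nu_1-\nu_0)$ for probability measures $\nu_0,\nu_1$ on $[-1,1]$. Therefore
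$$\Big|J\int B(g+x\phi/\sqrt n)\,d(\nu_1-\nu_0)(x)-\frac{\langle a_g,\phi\rangle_n-\theta(\phi)}{\sqrt n}\Big|\le\frac{JR}s.\tag{3}$$

3. *Changing one term at a time.* Let $\Pi$ be a finitely supported law on $\mathcal D$, and draw $\phi_1,\dots,\phi_s$ independently from it. Let $G_k=\sum_lx_l\phi_l/\sqrt n$, with independent $x_l\sim\nu_1$ for $l\le k$ and $x_l\sim\nu_0$ for $l>k$.

   The $s$ increments $\mathbb EB(G_k)-\mathbb EB(G_{k-1})$ sum to at most $2R$, so one of them is at most $2R/s$. For that $k$, let $G$ be the sum without its $k$th term, and put $a=\mathbb Ea_G$. Then $\|a\|_n^2\le nR^2$. Since $G$ is independent of $\phi_k$, averaging (3) gives
$$\int\{\langle a,\phi\rangle_n-\theta(\phi)\}\,d\Pi(\phi)\le3\sqrt nJR/s.$$

4. *One representer for all base learners.* The left side is affine in $a$ and in $\Pi$, and $a$ ranges over a compact ball. By the minimax theorem, one $a$ in that ball satisfies the bound for every $\Pi$. Symmetry of $\mathcal D$ supplies the absolute value. ∎

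*Proof of Theorem 4.* We prove the lower bound first.

1. *From the functional to the regression.* Let $T$ have root mean square error at most $R>0$. Take $N=2n$ and $S=\{((f,f),\|f\|_n^2):f\in\mathcal G\}$. Inequality (2) did not use linearity, so every splitting has value at most $2R$. Let $\|\cdot\|$ be the seminorm of Lemma 1, and put $\|x\|_*=\|(x,x)\|$. Projecting a Gaussian onto the diagonal and using Jensen's inequality gives $\mathbb E\|\xi\|_*\le2\sqrt2/\kappa$. As in Proposition 1, $\mathbb E\|\xi\|_*^2\le C/\kappa^2$.

   If $f\in\partial\mathcal G$, then $f/\max(q,\|f\|_*)$ lies in $\mathcal G$ and has seminorm at most one. Hence
$$\|f\|_n^2\le16R\max(q,\|f\|_*)^2 .$$
Let $\hat g\in\mathcal G$ minimize $\|Y-g\|_*$ to within one. Under independent Gaussian errors, $\|\hat g-g_0\|_*\le2\|\xi\|_*+1$. Thus $\rho_n^2\le CR(q+1/\kappa)^2$.

2. *The parametric term.* Take $g\in\mathcal G$ with $\|g\|_n\ge1/2$. The pairs $(g,g)$ and $(g,(1-n^{-1/2})g)$ are at Euclidean distance at most one, and their targets differ by at least $n^{-1/2}/4$. Le Cam's two point bound gives $R\ge cn^{-1/2}$.

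3. *Local entropy.* Put $\delta=\max(\rho_n,n^{-1/2})$. Consider an $8\delta$-separated subset of $\mathcal G$ inside a ball of radius $16\delta$. An estimator with mean square error at most $2\delta^2$ identifies its elements with error probability at most $1/8$. By Fano's inequality, the subset has at most $e^{Cn\delta^2}$ points.

   Since $\mathcal G$ is star-shaped, the same bound holds for $r/2$-separated subsets of balls of any radius $r\ge16\delta$. Let $\mathcal N$ be a maximal $8\delta$-separated subset of $\mathcal G$. Halving the radius repeatedly, any ball of radius $2^j\delta$ contains at most $e^{C(j+1)n\delta^2}$ points of $\mathcal N$.

4. *Concentration.* Let $Z$ be the maximum, over $e\in\{u,\varepsilon\}$, $g\in\{a_0,g_0\}$ and $h\in\mathcal N$, of
$$\frac{|\langle h-g,e\rangle_n|}{\delta^{1/2}(\delta+\|h-g\|_n)^{3/2}}.$$
By Hargé's inequality the errors are 1-subgaussian. If $\delta+\|h-g\|_n\in[2^j\delta,2^{j+1}\delta)$, the ratio exceeds $z$ with probability at most $2\exp(-2^{j-1}n\delta^2z^2)$. A union bound and $n\delta^2\ge1$ give $\mathbb P(Z>z)\le Ce^{-cz^2}$.

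5. *The upper bound.* Let $\hat a,\hat g$ be least squares fits over $\mathcal N$, and put $d=\|\hat g-g_0\|_n$. Comparing $\hat g$ with a point of $\mathcal N$ within $8\delta$ of $g_0$,
$$d^2\le64\delta^2+2Z\delta^{1/2}\{(\delta+d)^{3/2}+(9\delta)^{3/2}\}.$$
So $d\le C\delta(1+Z^2)$, and the same bound holds for $\|\hat a-a_0\|_n$. The estimator $\langle U,\hat g\rangle_n+\langle\hat a,Y-\hat g\rangle_n$ has error
$$\langle u,g_0\rangle_n+\langle a_0,\varepsilon\rangle_n+\langle u,\hat g-g_0\rangle_n+\langle\hat a-a_0,\varepsilon\rangle_n-\langle\hat a-a_0,\hat g-g_0\rangle_n .$$
The first two terms each have second moment at most $1/n$. The rest are bounded by $C\delta^2(1+Z^4)$. ∎

## Appendix B. Proof of corollaries and additional results

*Proof of Corollary 1.* The first claim is Theorem 2 with $\partial\mathcal G_s\subset\mathcal G_{2s}$. For $g,g'\in\mathcal G^\alpha$ and $s\ge2$, the distance from $g-g'$ to $\mathcal G_s$ is at most $2\lfloor s/2\rfloor^{-\alpha}\le2\cdot3^\alpha s^{-\alpha}$. Also $\|g-g'\|_\infty\le2$, which covers $s=1$. So $\mathcal G^\alpha$ is quasi-convex with $q=2\cdot3^\alpha$. ∎

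*Proof of Corollary 2.* With $f=\hat g-g_0$,
$$\check\theta-\theta(g_0)=\langle a_\lambda,\varepsilon\rangle_n+\{\theta(f)-\langle a_\lambda,f\rangle_n\}.\tag{4}$$
The first term has law $N(0,V(\lambda)/n)$. Every element of $\mathcal D_s$ is a sum of $2s$ elements of $\mathcal G$, and $V$ is nonincreasing, so Theorem 3 gives $V(\lambda)\le nR^2$. Since $\partial\mathcal G$ is closed under scaling, the second term is at most $\lambda\|f\|_n$ in absolute value. ∎

*Proof of Corollary 3.* Write $f=\hat g-g_0=\sum_j\beta_j\phi_j$ with $\beta$ $2s$-sparse. The least squares inequality bounds $\|f\|_n$ by twice the largest norm of a projection of $\varepsilon$ onto a span of $2s$ dictionary elements. A union bound gives $\mathbb E\|f\|_n^2\le Cs\log(p)/n$.

The second term of (4) is at most $\lambda\sum_j|\beta_j|\le\lambda\sqrt{2s\gamma}\,\|f\|_n$. Its root mean square is at most $C\sqrt{\gamma/(n\log p)}=o(n^{-1/2})$. This proves normality and $\limsup nR_0^2\le V_*$.

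In particular $\sqrt nR_0$ is bounded, so eventually $C\sqrt nR_0\log(s)/s\le(\log s)^2/s$. Theorem 3 then gives $nR_0^2\ge V\{(\log s)^2/s\}\to V_*$. ∎

*Proof of Proposition 2.* Take distinct covariate values and one further point $x_*$. Let $\mathcal Z$ contain the vectors with $n/3$ entries equal to 2 and the rest equal to $-1$. Let $\mathcal G$ contain the functions equal to $tz$ on the sample and to $t$ at $x_*$, for $t\in\mathbb R$ and $z\in\mathcal Z$. Put $\theta(g)=g(x_*)$.

Define $\hat t$ by $\hat t^{\,3}=\mathbb E_n(Y^3-3Y)/2$. The right side has mean $t^3$ and variance at most $C(1+t^4)/n$. Use $|\hat t^{\,3}-t^3|\ge|\hat t-t|^3/4$ when $|t|\le1$, and $|\hat t^{\,3}-t^3|\ge3t^2|\hat t-t|/4$ otherwise. This gives $R_0(\mathcal G)\le Cn^{-1/6}$.

If $b(\mathcal A;\mathcal G)<\infty$, letting $t\to\infty$ shows that $\|z\|_{\mathcal A}\ge1$ on $\mathcal Z$. Let $z(\xi)\in\mathcal Z$ mark the largest third of the entries of $\xi$. By exchangeability, and because the mean of $\xi$ is independent of its ranks,
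$$\mathbb E\{\xi\mid z(\xi)\}=c_nz(\xi),\qquad c_n=\tfrac12\,\mathbb E\max_{z\in\mathcal Z}\langle\xi,z\rangle_n .$$
Marking the largest entry in each consecutive triple shows that $c_n\ge\frac12\mathbb E\max(\xi_1,\xi_2,\xi_3)>0.4$. By Jensen's inequality, $w(\mathcal A)\ge c_n$. ∎
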